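\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\He}{\mathrm{He}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}

\title{The computational cost of specialisation in extensive-width shallow neural networks: conditional lower bounds near interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a random two-layer teacher with Gaussian inner weights, Gaussian inputs and noisy labels, whose width is proportional to the input dimension $d$, given $\Theta(d^2)$ samples. Experiments suggest that aligning a student with its neurons takes time exponential in $d$. We give average-case reductions that apply to arbitrary algorithms, for discrete and continuous read-outs alike. Assume the conjectured hardness of single-index models of generative exponent at least five. If the second Hermite coefficient of the activation vanishes, as for $\tanh$, the best polynomial-time generalisation error is then exactly that of the ``universal'' branch of the replica theory. For other activations, such as ReLU, no polynomial-time learner that tolerates a small misspecification of the target improves on the best quadratic predictor. For cubic activations, the tensor PCA conjecture gives the same conclusions. If learning one noisy neuron takes exponential time, these time bounds become $e^{\Omega(d)}$, and any fixed improvement is excluded without the tolerance condition when the ratio of width to dimension is a large enough constant. For cubic activations, this stronger hypothesis follows from an exponential form of the tensor PCA conjecture. Unconditionally, time $e^{O(d)}$ and a constant number of samples per parameter suffice for any fixed accuracy.
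\end{abstract}

\section{Introduction}

A Bayes-optimal learning curve describes what the data determine. It need not describe what a training algorithm can achieve. Barbier, Camilli, Nguyen, Pastore and Skerk \cite{source} met this distinction in two-layer networks of width $k\approx\gamma d$ trained on $n\approx\alpha d^2$ samples. Their replica theory has two branches. On the \emph{universal} branch the student learns only the linear and quadratic parts of the teacher, as does their extension of the GAMP-RIE algorithm of \cite{maillard}. On the \emph{specialisation} branch it finds the teacher's neurons and predicts much better.

In their experiments with constant or binary read-outs, reaching the second branch appeared to take time exponential in $d$. The evidence for continuous read-outs was inconclusive. They asked whether any polynomial-time learner improves on GAMP-RIE. The question is repeated in \cite{followup}, and a specialisation time $\exp(cd)$ is proposed for many targets in \cite{deep}.

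\paragraph{Our contributions and related works}
We compare the network with a problem about one neuron: recover $u$ from noisy values of $h(u\cdot x)$, where $h$ is the activation with its Hermite components of degree at most two removed.

$\mathbf{(i)}$ A learner that improves on the best quadratic predictor also solves the one-neuron problem (Theorem~\ref{thm:embed}). The overhead is polynomial if the second Hermite coefficient $\mu_2$ vanishes, or if the learner tolerates a small misspecification. Without either condition it is $e^{O(d/\gamma)}$, for large $\gamma$. The read-out law only needs a finite fourth moment.

$\mathbf{(ii)}$ The one-neuron problem inherits hardness from familiar conjectures (Theorem~\ref{thm:sources}). Single-index models give superpolynomial hardness for every activation considered here. For cubic activations, tensor PCA gives superpolynomial or exponential hardness, according to the form of the conjecture.

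$\mathbf{(iii)}$ A tolerant learner reaches any fixed accuracy from $O(kd)$ samples in time $e^{O(d)}$ (Theorem~\ref{thm:upper}). Thus the conditional exponential bounds have the right order.

Under the single-index conjecture, this answers the question of \cite{source} for Gaussian inner weights and $\mu_2=0$, at all $\alpha$ and $\gamma$. For $\mu_2\neq0$ the answer is partial. It needs tolerance, or large $\gamma$ and the exponential hypothesis, and our error barrier matches the universal branch only up to a factor $1-1/(2\alpha)$.

The closest earlier reduction is that of Mondelli and Montanari \cite{mm}. It treats polynomial activations at widths above $d^{3/2}$, assuming that overcomplete tensor decomposition is hard. The cryptographic bound of \cite{lzz} and the statistical-query bounds of \cite{goel,dkkz} concern specially constructed networks. In our regime hardness must depend on the sample size, since positive ReLU networks, for example, can be learnt in polynomial time from polynomially many samples \cite{ddwz}. Gaps for particular algorithms are studied in \cite{nse}, for message passing with $d\to\infty$ before $k\to\infty$, and in \cite{zbg}, for online gradient descent. We know of no earlier reduction to random teachers of linear width.

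Several of our tools are borrowed. Gaussian cloning, and whitening by added noise, are standard in average-case reductions; see \cite{bb} and, for recent reductions involving tensor PCA, \cite{bh}. The spectral truncation and random contraction in Appendix~\ref{app:decode} follow ideas of \cite{ss,hs}. The use of the input norm to lower a Hermite degree is related to \cite{damian,joshi}. The upper bound is an atomic-norm argument in the style of \cite{ct,bach}. The new steps are the two ways of supplying the missing quadratic part of a hidden neuron, and the two constructions of one-neuron data.

\section{Teacher-student setting}

Fix $\alpha,\gamma,\Delta>0$, and put $k=\lceil\gamma d\rceil$ and $n=\lceil\alpha d^2\rceil$. The teacher and the data are
\begin{equation}\label{eq:teacher}
f(x)=\frac1{\sqrt k}\sum_{i=1}^k v_i\,\sigma(w_i\cdot x),\qquad
y_\mu=f(x_\mu)+\sqrt\Delta\,z_\mu,\quad \mu\le n.
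\end{equation}
Here $w_i\sim\cN(0,I_d/d)$, $x_\mu\sim\cN(0,I_d)$, $z_\mu\sim\cN(0,1)$ and $v_i\sim P_v$ are independent, with $\E v_i^2=1$ and $\E v_i^4<\infty$. The activation $\sigma=\sum_\ell\mu_\ell\He_\ell/\ell!$ is locally Lipschitz, and its derivative has polynomial growth. The student is given the read-outs, so we may take $\mu_0=0$. Define
\[
h=\sigma-\mu_1\He_1-\frac{\mu_2}2\He_2,\qquad
g(t)=\sum_{\ell\ge3}\frac{\mu_\ell^2}{\ell!}t^\ell,
\]
and assume $h\ne0$.

A \emph{learner} is any randomised algorithm that returns a predictor $\hat f$. Its running time bounds both the training and one evaluation of $\hat f$. Its generalisation error is $\varepsilon=\Delta+\E\|\hat f-f\|^2$. The best polynomial of degree two has error $\Delta+g(1)+o(1)$; see Appendix~\ref{app:hermite}. We say that a learner has \emph{gain} $\eta>0$ if
\begin{equation}\label{eq:gain}
\PP\big(\|\hat f-f\|^2\le g(1)-\eta\big)\ge\eta .
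\end{equation}
By Markov's inequality, an error that stays a constant below $\Delta+g(1)$ implies a positive gain.

The learner is \emph{$\tau$-tolerant with gain $\eta$} if \eqref{eq:gain} holds whenever the labels are generated by a function $f^*$ with $\|f^*-f\|\le\tau$. This function may be random and may depend on the teacher, but not on the inputs or the label noise.

The \emph{one-neuron problem} $\SN_h(K,\alpha)$ in dimension $d$ has a secret $u$, uniform on the unit sphere, and $n=\lceil\alpha d^2\rceil$ independent observations
\[
x_\mu\sim\cN(0,I_d),\qquad y'_\mu=\lambda h(u\cdot x_\mu)+z_\mu,\qquad \lambda^2=\frac K{\alpha d}.
\]
An algorithm solves it with \emph{quality} $q$ if, with probability at least $q$, it outputs a list of unit vectors containing some $e$ with $e\cdot u\ge q$. The length of the list counts towards the running time.

We use a real-number model of computation. Gaussian draws, draws from $P_v$, and evaluations of $\sigma$ and of its one-dimensional Gaussian averages have unit cost. Spectral decompositions and convex programs have polynomial cost. Every reduction may be read along an infinite subsequence of dimensions, known to the algorithms. Hardness assumptions exclude success along any such subsequence.

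\emph{Notations:} For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm and $\|\cdot\|_p$ is the $L^p$ norm. For vectors and tensors, $|\cdot|$ is the Euclidean norm. The letter $G$ denotes a standard Gaussian variable. Constants, including exponents in $\poly(d)$, do not depend on $d$, which is taken large.

\section{Results: reductions and the time needed to specialise}

\paragraph{One neuron inside the network}
Our main reduction is unconditional.

\begin{theorem}\label{thm:embed}
Fix $\sigma,P_v,\Delta,\eta$ and $\kappa=\alpha/\gamma$. There are $K,q,C,\gamma_0>0$, independent of $\gamma$, with the following properties. Suppose that a learner has gain $\eta$ and running time $T$.
\begin{enumerate}
\item[(a)] If $\mu_2=0$, then $\SN_h(K,\alpha)$ can be solved with quality $q$ in time $T\,\poly(d)$.
\item[(b)] If $\gamma\ge\gamma_0$, it can be solved with quality $q$ in time $T e^{Cd/\gamma}\poly(d)$, whatever the value of $\mu_2$.
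\item[(c)] For any $\mu_2$ and $\gamma$, suppose that the learner is $\tau$-tolerant with gain $\eta$ for a fixed $\tau>0$. Then there are $K',\alpha',q',\beta>0$, depending also on $\gamma$ and $\tau$, such that $\SN_h(K',\alpha')$ in dimension $\lceil\beta d\rceil$ can be solved with quality $q'$ in time $T\,\poly(d)$.
\end{enumerate}
\end{theorem}

\paragraph{Hardness of one neuron}
Consider the following two statements.
\begin{itemize}
\item[$(\mathrm P_h)$] For all $K,\alpha,q>0$, no polynomial-time algorithm solves $\SN_h(K,\alpha)$ with quality $q$.
\item[$(\mathrm E_h)$] For all $K,\alpha_0,q>0$ there is $c>0$ such that, for every fixed $\alpha\ge\alpha_0$, no algorithm of running time $e^{cd}$ solves $\SN_h(K,\alpha)$ with quality $q$.
\end{itemize}

A \emph{single-index model} draws $x\sim\cN(0,I_m)$ and then a label whose law depends only on $s=u\cdot x$, through a kernel that is independent of $m$. Its \emph{generative exponent} is the least $r\ge1$ for which $\E[\He_r(s)\mid\text{label}]$ is not identically zero. Damian, Pillaud-Vivien, Lee and Bruna \cite{damian} identified $m^{r/2}$ as the sample threshold for statistical-query and low-degree algorithms. We assume hardness for all efficient algorithms, but only for noisy models and well below that threshold.

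\begin{conjecture}[Single-index models]\label{conj:sim}
Fix a single-index model with countably many labels and generative exponent at least five. Suppose that its conditional label probabilities are within a factor two of their marginals. Then no polynomial-time algorithm, given $m^{9/4}$ samples, finds a unit vector $e$ with $|e\cdot u|$ bounded away from zero with probability $1-o(1)$.
\end{conjecture}

In \emph{tensor PCA} \cite{mr} one must distinguish $Y=\Lambda u^{\otimes3}+Z$ from $Y=Z$. Here $u$ is uniform on the unit sphere of $\R^d$, and $Z$ has independent $\cN(0,1)$ entries. The error of a test is the sum of its two error probabilities.

\begin{conjecture}[Tensor PCA]\label{conj:pca}
(i) For some $\delta>0$, no polynomial-time test has error $o(1)$ when $\Lambda^2=d^{1+\delta}$.
(ii) There is $A>0$ such that, for every large enough constant $S$, no test of running time $\exp(d/S^A)$ has error at most $1/10$ when $\Lambda^2=Sd$.
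\end{conjecture}

The usual conjecture asserts (i) for all $\delta<1/2$; see \cite{bb} for its relation to hypergraphic planted clique. Part (ii) is the exponential end of the trade-off predicted by the low-degree method, which gives degree of order $d/S^2$ \cite{kwb}.

\begin{theorem}\label{thm:sources}
(a) Conjecture~\ref{conj:sim} implies $(\mathrm P_h)$ for every activation of Section~2.

(b) If $\sigma$ is a cubic polynomial, then Conjecture~\ref{conj:pca}(i) implies $(\mathrm P_h)$, and Conjecture~\ref{conj:pca}(ii) implies $(\mathrm E_h)$.
\end{theorem}

The proofs are in Appendices~\ref{app:sim} and \ref{app:pca}. For other activations, $(\mathrm E_h)$ remains an assumption. Its motivation is that $n\lambda^2=\Theta(d)$ while $n\lambda^4=O(1)$. Only the term linear in $h$ then carries extensive information, and that term resembles a spiked tensor model of orders at least three; compare \cite{nse,mz}.

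\paragraph{Time needed to specialise}
The next result, proved in Appendix~\ref{app:upper}, shows that the obstacle is computational.

\begin{theorem}\label{thm:upper}
For every $\eta>0$ there are $\kappa_0,\tau>0$, depending only on $\sigma,P_v,\Delta,\eta$, with the following property. For all $\gamma>0$ and $\alpha\ge\kappa_0\gamma$, a learner of running time $e^{O(d)}$ achieves $\|\hat f-f\|^2\le\eta$ with probability at least $1-\eta$. It does so even if the labels are generated by $f^*$ with $\|f^*-f\|\le\tau$.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Assume $(\mathrm P_h)$ and $\mu_2=0$. For all $\alpha,\gamma$, every polynomial-time learner has $\liminf\varepsilon\ge\Delta+g(1)$, and a polynomial-time linear predictor attains this value.
\item[(b)] Assume $(\mathrm P_h)$. For all $\mu_2$ and all $\alpha,\gamma,\tau,\eta>0$, no polynomial-time learner is $\tau$-tolerant with gain $\eta$.
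\item[(c)] Assume $(\mathrm E_h)$. A fixed positive gain then requires time $e^{\Omega(d)}$ if $\mu_2=0$ or if the learner is tolerant. Moreover, for all $\mu_2$ and all $\kappa,\eta>0$ there are $c,\gamma_1>0$ such that, if $\gamma\ge\gamma_1$ and $\alpha=\kappa\gamma$, every learner with gain $\eta$ needs time at least $e^{cd}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:embed}. For the last one, let $c_0$ be the constant of $(\mathrm E_h)$ for $K,q$ and $\alpha_0=1$. Take $\gamma_1=\max(\gamma_0,1/\kappa,2C/c_0)$ and $c=c_0/3$. For the upper bound in (a), the vector $n^{-1}\sum_\mu y_\mu x_\mu$ estimates the best linear predictor with mean-square error $O(d/n)$. When $\mu_2=0$, that predictor has error at most $\Delta+g(1)+o(1)$ by \eqref{eq:residual}.
\end{proof}

Let us compare the barrier with the universal branch. In the notation of \cite{source}, that branch has error $\varepsilon^{\rm uni}=\Delta+g(1)+\mu_2^2(r_2-q_2)/2$. It equals $\Delta+g(1)$ when $\mu_2=0$. Otherwise, the saddle point equations give $r_2-q_2\le1/\hat q_2$ and $\hat q_2=\alpha\mu_2^2/\varepsilon^{\rm uni}$. Hence
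\[
\Big(1-\frac1{2\alpha}\Big)\varepsilon^{\rm uni}\le\Delta+g(1)\le\varepsilon^{\rm uni}.
\]
Our proofs do not use the replica formula.

\section{Reduction from one neuron to the network}

We place the unknown neuron at a random position in a network whose other neurons we draw ourselves. A successful learner finds a positive fraction of the neurons, so it finds ours with positive probability. The difficulty is that the one-neuron data lack the linear and quadratic parts of that neuron. We cannot expect to compute those parts, since they would reveal $u$.

\paragraph{Three tools}
The first tool shows that a positive gain forces specialisation. It is proved in Appendix~\ref{app:decode}.

\begin{proposition}\label{prop:decode}
Put $u_i=w_i/|w_i|$. There are $q_0>0$, depending only on $\sigma,P_v,\eta$, a set of teachers of probability $1-o(1)$, and a decoder with the following property. For every such teacher and every $\hat f$ with $\|\hat f-f\|^2\le g(1)-\eta$, with probability $1-o(1)$ the decoder returns a list of unit vectors such that $\max_e e\cdot u_i\ge q_0$ for at least $q_0k$ indices $i$. It uses $\poly(d)$ operations and evaluations of $\hat f$.
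\end{proposition}

The second tool lets a reduction guess random choices that ought to depend on the secret.

\begin{lemma}\label{lem:guess}
Let $\mathcal C$ be a random instance together with its secret. Let $P$ be the law of independent random choices, and let $\mathcal E$ be an event depending on both. Suppose that another law $Q_{\mathcal C}$ for these choices satisfies
\[
\E\,Q_{\mathcal C}(\mathcal E)\ge p,\qquad \E\,\KL(Q_{\mathcal C}\|P)\le L.
\]
Then, with probability at least $p/8$, one of $\lceil e^{8(L+1)/p^2}\rceil$ independent trials under $P$ on the same instance realises $\mathcal E$.
\end{lemma}

\begin{proof}
With probability at least $p/4$ over $\mathcal C$, both $Q_{\mathcal C}(\mathcal E)\ge p/2$ and $\KL(Q_{\mathcal C}\|P)\le4L/p$ hold. Data processing gives
\[
Q_{\mathcal C}(\mathcal E)\ln\frac1{P(\mathcal E\mid\mathcal C)}\le\KL(Q_{\mathcal C}\|P)+\ln2 .
\]
For these instances, $P(\mathcal E\mid\mathcal C)\ge e^{-8(L+1)/p^2}$.
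\end{proof}

The third tool shows that a simulation need only be correct to first order in $\lambda$. Call a law a \emph{tilt of $P_0$ with score $\psi$} if it is within total variation $O(\lambda^8)$ of a law whose density $\varphi$ relative to $P_0$ satisfies
\[
\|\varphi-1-\lambda\psi\|_4=O(\lambda^2),\qquad \|1/\varphi\|_2=O(1).
\]
The norms here are taken under $P_0$.

\begin{lemma}\label{lem:tilt}
Suppose $\lambda\to0$ and $n\lambda^4=O(1)$.
\begin{enumerate}
\item[(a)] If $P_1,P_2$ are tilts of $P_0$ with the same score, then every possibly randomised event satisfies $P_2^{\otimes n}(\mathcal E)\ge c\,P_1^{\otimes n}(\mathcal E)^2-o(1)$. The constant $c>0$ depends only on the implied constants above.
\item[(b)] Let an observation $O\sim P_0$ be a function of $G\sim\cN(0,1)$ and an independent variable $V$. Let $a=a(V)$ satisfy $\E a^8=O(1)$. Replacing $G$ by $G+\lambda a$ produces a tilt with score $\E[aG\mid O]$.
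\end{enumerate}
\end{lemma}

\begin{proof}
(a) Passing to the approximating laws changes the product measures by $O(n\lambda^8)=o(1)$. The single-sample $\chi^2$ divergence between these laws is at most $\|\varphi_1-\varphi_2\|_4^2\|1/\varphi_2\|_2=O(\lambda^4)$. The claim follows by tensorisation and Cauchy--Schwarz.

(b) Replace $\lambda a$ by $b=\lambda a\one\{|\lambda a|\le1\}$, at a cost $O(\lambda^8)$ in total variation. The resulting density is $\varphi=\E[e^{bG-b^2/2}\mid O]$. We have
\[
|e^{bG-b^2/2}-1-\lambda aG|\le C\lambda^2a^2(1+G^2)e^{|G|},\qquad
1/\varphi\le\E[e^{|G|+1}\mid O].
\]
Jensen's inequality gives both required bounds.
\end{proof}

\paragraph{Exact teacher: proof of Theorem~\ref{thm:embed}(a,b)}
Fix $R\ge1$ such that
\[
\PP(|v|>R)\le\eta q_0/4,\qquad \E[v^2\one\{|v|\le R\}]\ge3/4.
\]
Take $K=2R^2\kappa/\Delta$ and $\gamma_0=2R^2$. Then $R^2/(k\lambda^2)\le\Delta/2$.

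One trial draws the read-outs and a uniform index, which we call $1$. Put $V=\sum_{i\ne1}v_i^2\one\{|v_i|\le R\}$. The trial aborts if $|v_1|>R$ or $V<k/2$. Otherwise it draws $w_i\sim\cN(0,I_d/d)$ for $i\ne1$, and $\xi_\mu\sim\cN(0,\Delta-v_1^2/(k\lambda^2))$. It forms
\begin{equation}\label{eq:labels}
y_\mu=\frac{v_1}{\sqrt k}\Big(\frac{y'_\mu}\lambda-\frac{\mu_2}2\Big)
+\frac1{\sqrt k}\sum_{i\ne1}v_i\sigma(w_i\cdot x_\mu)+\xi_\mu ,
\end{equation}
and runs the learner followed by the decoder. Let $\mathcal E$ be the event that it returns some $e$ with $e\cdot u\ge q_0$.

We now construct a law $Q$ under which the other neurons supply the missing terms. Put $\chi=\one\{\mu_2\ne0\}$ and, for $i\ne1$,
\[
\beta_i=\frac{v_1v_i}V\one\{|v_i|\le R\},\qquad b_i=\frac{\chi d\beta_i}2,\qquad
\tilde w_i=w_i+(\beta_i+b_i\,u\cdot w_i)u .
\]
Then $\sum_{i\ne1}v_i\beta_i=v_1$ and $|\beta_i|\le2R^2/k$. In both cases (a) and (b) we have $|b_i|\le1/2$. Let $r$ be independent and distributed as the norm of a $\cN(0,I_d/d)$ vector. With $s=u\cdot x$, define
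\[
\Upsilon(x)=v_1\Big[\sigma(rs)-h(s)+\frac{\mu_2}2\Big]
-\sum_{i\ne1}v_i\big[\sigma(\tilde w_i\cdot x)-\sigma(w_i\cdot x)\big].
\]
Under $Q$, a trial that does not abort uses $\tilde w_i$ in place of $w_i$, and $\xi_\mu+\Upsilon(x_\mu)/\sqrt k$ in place of $\xi_\mu$. All its other choices are unchanged.

Substitution in \eqref{eq:labels} gives exactly the model \eqref{eq:teacher}, with weights $w_1=ru$ and $(w_i)_{i\ne1}$. In that model the distinguished index is independent of the teacher and the data. Proposition~\ref{prop:decode} therefore gives
\begin{equation}\label{eq:success}
\E\,Q(\mathcal E)\ge\eta q_0-\PP(|v|>R)-o(1)\ge\eta q_0/2 .
\end{equation}

It remains to bound the divergence. We claim that, with $C$ independent of $\gamma$,
\begin{equation}\label{eq:mismatch}
\E\,\Upsilon(x)^2\le C\Big(\frac1d+\frac1k+\frac{\chi d}k\Big).
\end{equation}
The first bracket in $\Upsilon$ is $\mu_1s+\mu_2s^2/2+O_{L^2}(d^{-1/2})$. Given $x,u$ and the read-outs, the terms of the sum are independent. By the growth bound on $\sigma'$, the expectation of their total conditional variance is at most
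\[
C\sum_{i\ne1}(\beta_i^2+b_i^2/d)\le C(1+\chi d)/k .
\]

For the conditional mean, put $\rho=|x|^2/d$. Conditionally, $w_i\cdot x\sim\cN(0,\rho)$ and $\tilde w_i\cdot x\sim\cN(\beta_is,\rho_i)$, where
\[
\rho_i=\rho+\chi\beta_is^2+b_i^2s^2/d\in[\rho/4,9\rho/4].
\]
Let $\Psi(a,\rho)=\E\sigma(a+\sqrt\rho\,G)$. Its gradient at $(0,1)$ is $(\mu_1,\mu_2/2)$. Taylor's formula and the bounds of Appendix~\ref{app:hermite} give
\[
\Psi(\beta_is,\rho_i)-\Psi(0,\rho)
=\beta_i\Big(\mu_1s+\frac{\mu_2}2s^2\Big)
+O_{L^2}\Big(\frac{|\beta_i|}{\sqrt d}+\beta_i^2+\frac{b_i^2}d\Big).
\]
Multiply by $v_i$ and sum. The main term cancels that of the first bracket. The remainder is $O_{L^2}(d^{-1/2}+k^{-1}+\chi d/k)$. Since $\chi d/k\le1$, this proves \eqref{eq:mismatch}.

The law of $\tilde w_i$ has divergence
\[
\tfrac12\big[d\beta_i^2+(1+b_i)^2-1-2\ln(1+b_i)\big]\le C(d\beta_i^2+b_i^2)
\]
from that of $w_i$. Given $r$ and the weights, shifting $\xi_\mu$ costs at most $\Upsilon(x_\mu)^2/(k\Delta)$. The chain rule and convexity yield
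\[
\E\,\KL(Q\|P)\le C\,\frac{d+\chi d^2}k+\frac n{k\Delta}\E\Upsilon(x)^2
\le C'\Big(1+\frac1\gamma+\frac{\chi d}\gamma\Big),
\]
where $C'$ does not depend on $\gamma$ at fixed $\kappa$. Lemma~\ref{lem:guess} and \eqref{eq:success} prove (a) and (b), with $q=\eta q_0/16$. \qed

\paragraph{Perturbed teacher: proof of Theorem~\ref{thm:embed}(c)}
Here we hide the quadratic part of the unknown neuron among a small number of added quadratic neurons. Keep $R$ as above. For a small $\omega\in(0,1)$, put
\[
m=\lceil\omega^4d\rceil,\qquad \zeta=(1+2\omega^2)^{-1},\qquad
\mathcal V=\omega\mathbb Z\cap[-R,R].
\]
If $|v_i|\le R$, let $\bar v_i\in\mathcal V$ be $v_i$ rounded towards zero. Otherwise let $\bar v_i=v_i$. Define
\[
p_w(x)=\frac{\mu_2}2\big((w\cdot x)^2-|w|^2\big),\qquad
h_w(x)=\E\, h\big(\zeta\,w\cdot x+\sqrt{1-\zeta^2|w|^2}\,G\big),
\]
with $h_w=0$ if $\zeta|w|>1$. Draw further independent $\cN(0,I_d/d)$ vectors $w_0$ and $w_{a,j}$, for $a\in\mathcal V$ and $1\le j<m$. Set
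\begin{equation}\label{eq:perturbed}
f^*(x)=\omega\,w_0\cdot x+\frac1{\sqrt k}\Big[\sum_{i=1}^k\big(v_i\mu_1w_i\cdot x+v_ih_{w_i}(x)+\bar v_i\,p_{w_i}(x)\big)
+\sum_{a,j}a\,p_{w_{a,j}}(x)\Big].
\end{equation}

We first check that $f^*$ is close to $f$, using \eqref{eq:sum}. We have $\E\|p_w\|^2=O(1)$ and $\|\E_wp_w\|^2=O(1/d)$. Rounding thus contributes $O(\omega^2)$ in mean square, and the $O(\omega^3d)$ added neurons contribute $O(\omega^3)$. The term in $w_0$ contributes $\omega^2$. The remaining change of neuron $i$ is $v_i$ times
\[
h_w(x)-h(w\cdot x)-\frac{\mu_2}2(|w|^2-1),\qquad w=w_i .
\]
Its mean square is $O(\omega^2)+o(1)$, by the growth bound on $h'$. Its average over $w$ has norm $O(1/d)$. Indeed, the second term is covered by \eqref{eq:meanh}, and the third is centred. For the first, Mehler's formula and the symmetry $w\mapsto-w$ give
\[
\|\E_wh_w\|^2\le g(1)\,\E(w\cdot w')^4=O(d^{-2}),
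\]
where $w'$ is an independent copy of $w$. Consequently $\E\|f^*-f\|^2\le C\omega^2+o(1)$, with $C$ independent of $\omega$.

Fix $\omega$ so that $\PP(\|f^*-f\|>\tau)\le\eta/2$. Apply tolerance to the target that equals $f^*$ when $\|f^*-f\|\le\tau$, and $f$ otherwise. It follows that, on labels from $f^*$, the event in \eqref{eq:gain} has probability at least $\eta/2$.

Take $\beta=\omega^4$, $\alpha'=\alpha/\beta^2$ and $K'=4R^2\kappa/(\beta\Delta)$. An instance $(x'_\mu,y'_\mu)$ of $\SN_h(K',\alpha')$ in dimension $m$ has at least $n$ samples, and again $R^2/(k\lambda^2)\le\Delta/2$. A trial draws the read-outs, a uniform index called $1$, and an $m\times d$ matrix $A$ with independent $\cN(0,1/d)$ entries. It aborts if $|v_1|>R$ or $\zeta\|A\|_\op>1$. The latter event has probability $o(1)$.

For the analysis, complete $u$ to an orthonormal basis $u,e_1,\dots,e_{m-1}$ of $\R^m$, and put
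\[
w_1=A^\top u,\qquad w_{\bar v_1,j}=A^\top e_j .
\]
These vectors have the required independent Gaussian law. The trial does not know them, but it knows
\[
p_{w_1}(x)+\sum_{j<m}p_{w_{\bar v_1,j}}(x)=\frac{\mu_2}2\big(|Ax|^2-|A|^2\big).
\]
It draws all other vectors in \eqref{eq:perturbed} itself. It can therefore evaluate
\[
f^-(x)=f^*(x)-\frac{v_1}{\sqrt k}\big(\mu_1w_1\cdot x+h_{w_1}(x)\big).
\]
With fresh $x''_\mu\sim\cN(0,I_d)$ and $\xi_\mu$ as before, it forms
\[
x_\mu=\zeta A^\top x'_\mu+(I_d-\zeta^2A^\top A)^{1/2}x''_\mu,\qquad
y_\mu=f^-(x_\mu)+\frac{v_1y'_\mu}{\lambda\sqrt k}+\xi_\mu .
\]
It runs the learner and the decoder, and outputs $Ae/|Ae|$ for every listed $e$ with $Ae\ne0$. Since $Ae\cdot u=e\cdot w_1$, $\|A\|_\op\le3$ and $|w_1|\to1$, an overlap $q_0$ with $u_1$ gives an overlap at least $q_0/4$ with $u$.

Under $Q$, shift $w_0$ by $v_1\mu_1w_1/(\omega\sqrt k)$. This restores the missing linear term, at an expected divergence $O(d/k)=O(1)$.

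Given $A$ and $u$, the $x_\mu$ are standard Gaussian, and $\E[h(u\cdot x'_\mu)\mid x_\mu]=h_{w_1}(x_\mu)$. By Lemma~\ref{lem:tilt}(b), the pair $(x_\mu,y'_\mu)$ and the ideal pair $(x_\mu,\lambda h_{w_1}(x_\mu)+z_\mu)$ are tilts of the standard Gaussian law with the same score $y\,h_{w_1}(x)$. The constants are uniform in $A$ and $u$.

With ideal pairs, the data under $Q$ are exactly those generated by $f^*$, whose definition does not involve the distinguished index. The trial would then succeed with probability at least $\eta q_0/2-\eta q_0/4-o(1)$. Apply Lemma~\ref{lem:tilt}(a) given $A,u$, and average using Jensen's inequality. With the actual pairs, the success probability under $Q$ is thus bounded below by a positive constant. Lemma~\ref{lem:guess} completes the proof. \qed

\section{Conclusion and perspectives}

Under the stated conjectures, and in the cases covered by Corollary~\ref{cor:main}, slow specialisation is a property of the learning problem and is shared by all algorithms. Continuous read-outs do not remove it. Under $(\mathrm E_h)$, with enough samples per parameter, the time needed in those cases is $e^{\Theta(d)}$.

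Several questions remain open. We have no lower bound for an unperturbed teacher with $\mu_2\ne0$ and small $\gamma$. When $\mu_2\neq0$, we have not excluded efficient learners with errors between $\Delta+g(1)$ and $\varepsilon^{\rm uni}$. We derive $(\mathrm E_h)$ from tensor PCA only for cubic activations. Finally, our embeddings use Gaussian inner weights and positive label noise.

\begin{thebibliography}{99}\small
\bibitem{source} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Optimal generalisation and learning transition in extensive-width shallow neural networks near interpolation. arXiv:2501.18530.
\bibitem{maillard} A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborov\'a. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.
\bibitem{followup} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849.
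\bibitem{deep} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
\bibitem{mm} M. Mondelli, A. Montanari. On the connection between learning two-layers neural networks and tensor decomposition. arXiv:1802.07301.
\bibitem{lzz} S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
\bibitem{goel} S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. arXiv:2006.12011.
\bibitem{dkkz} I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476.
\bibitem{ddwz} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
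\bibitem{nse} L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
\bibitem{zbg} S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.
\bibitem{bb} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem{bh} G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
\bibitem{ss} T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
\bibitem{hs} S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS, 2017.
\bibitem{damian} A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
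\bibitem{joshi} N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. Preprint, 2025.
\bibitem{ct} E. Cand\`es, T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Ann. Statist. 35, 2007.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.
\bibitem{mr} A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.
\bibitem{kwb} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{mz} A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
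\bibitem{alpt} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. C. R. Math. 349, 2011.
\bibitem{lm} G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math. 19, 2019.
\end{thebibliography}

\appendix

\section{Hermite tensors and Gaussian averages}\label{app:hermite}

For $\phi$ of polynomial growth, put $\Psi_\phi(a,\rho)=\E\phi(a+\sqrt\rho\,G)$. Gaussian integration by parts gives
\[
\partial_a^i\partial_\rho^j\Psi_\phi
=2^{-j}\rho^{-(i+2j)/2}\,\E\big[\phi(a+\sqrt\rho\,G)\He_{i+2j}(G)\big].
\]
These derivatives are bounded by polynomials in $|a|,\rho,1/\rho$. For $\rho=|x|^2/d$, every fixed moment of $\rho$ and $1/\rho$ stays bounded, and $\|\rho-1\|_p=O(d^{-1/2})$. Both $\Psi_h$ and $\partial_\rho\Psi_h$ vanish at $(0,1)$, so
\begin{equation}\label{eq:meanh}
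\|\E_wh(w\cdot x)\|=\|\Psi_h(0,\rho)\|=O(1/d).
\end{equation}
For independent random functions $\phi_i$,
\begin{equation}\label{eq:sum}
\E\Big\|\frac1{\sqrt k}\sum_i\phi_i\Big\|^2
\le\frac1k\sum_i\E\|\phi_i\|^2+\frac1k\Big(\sum_i\|\E\phi_i\|\Big)^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:residual}
\E\Big\|\frac1{\sqrt k}\sum_iv_ih(w_i\cdot x)\Big\|^2\le g(1)+o(1).
\end{equation}
The function in \eqref{eq:residual} differs from $f$ by a polynomial of degree at most two, which is linear if $\mu_2=0$.

Let $\mathcal H_\ell(x)$ be the symmetric tensor with $\langle\mathcal H_\ell(x),e^{\otimes\ell}\rangle=\He_\ell(e\cdot x)/\sqrt{\ell!}$ for unit $e$. Write $\phi_\ell=\E[\phi(x)\mathcal H_\ell(x)]$, so that $\|\phi\|^2=\sum_\ell|\phi_\ell|^2$. For the teacher,
\[
f_\ell=\frac1{\sqrt k}\sum_iv_i\,c_\ell(|w_i|)\,u_i^{\otimes\ell},\qquad
c_\ell(r)=\frac{\E[\sigma(rG)\He_\ell(G)]}{\sqrt{\ell!}} .
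\]

The following properties hold with probability $1-o(1)$. They define the set of teachers in Proposition~\ref{prop:decode}.
\begin{enumerate}
\item[(T1)] $\max_i\big||w_i|-1\big|=o(1)$, $k^{-1}\sum_iv_i^2=1+o(1)$, and $k^{-1}\sum_iv_i^4\le2\E v^4$.
\item[(T2)] The Gram matrix of the $u_i$ has operator norm at most $\Gamma=2(1+\sqrt\gamma)^2$.
\item[(T3)] For $\ell\ge3$, the Gram matrix of the $u_i^{\otimes\ell}$ is $I_k+o(1)$ in operator norm.
\item[(T4)] The Gram matrix of the $N_i=u_i^{\otimes2}-I_d/d$ has operator norm at most $2$.
\end{enumerate}
The first two are standard. The third follows from Gershgorin's theorem, since $\max_{i\ne j}|u_i\cdot u_j|=O(\sqrt{\ln d/d})$.

For (T4), let $E$ be the off-diagonal part of the Gram matrix. The covariance of $N_i$ is $2/(d(d+2))$ times the identity on traceless symmetric matrices. Each term of $\operatorname{Tr}E^4$ with four distinct indices therefore has mean $O(d^{-6})$. Each of the $O(k^3)$ other terms has mean $O(d^{-4})$, by H\"older's inequality. Hence $\E\operatorname{Tr}E^4=O(1/d)$, which proves (T4).

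By (T1) and (T3), $|f_\ell|^2\to\mu_\ell^2/\ell!$ for each $\ell\ge3$. Together with \eqref{eq:residual}, this shows that the best quadratic predictor has error $\Delta+g(1)+o(1)$.

\section{From predictions to neurons}\label{app:decode}

We prove Proposition~\ref{prop:decode}. Some care is needed to make $q_0$ independent of $\gamma$.

\paragraph{A correlated tensor}
Choose $D$ with $\sum_{\ell>D}\mu_\ell^2/\ell!\le\eta/3$. Estimate $\hat f_3,\dots,\hat f_D$ by Monte Carlo, restricting the integrals to $|x|\le2\sqrt d$. Since $\|\hat f\|=O(\sqrt k)$, the bias is exponentially small and the variance is polynomial. Thus $\poly(d)$ evaluations give estimates $A_\ell$ with error $o(1)$, with probability $1-o(1)$. Then
\[
\sum_{\ell=3}^D\big(2\langle A_\ell,f_\ell\rangle-|A_\ell|^2\big)
=\sum_{\ell=3}^D\big(|f_\ell|^2-|A_\ell-f_\ell|^2\big)\ge\eta/2 .
\]
For some $\ell$ it follows that $\langle A_\ell,f_\ell\rangle\ge|A_\ell|\sqrt{\eta/(2D)}>0$. The decoder tries every $\ell$; we analyse this one.

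Put $B=\sqrt k\,A_\ell/|A_\ell|$, $a_i=v_ic_\ell(|w_i|)$ and $b_i=\langle B,u_i^{\otimes\ell}\rangle$. With norms taken under the uniform measure on indices, H\"older's inequality gives
\[
\sqrt{\eta/(2D)}\le\frac1k\sum_ia_ib_i\le\|a\|_4\|b\|_1^{1/2}\|b\|_2^{1/2}.
\]
Here $\|a\|_4$ is bounded by (T1), and $\|b\|_2^2\le2$ by (T3). Hence $\sum_i|b_i|\ge4\theta k$, for some $\theta\in(0,1)$ depending only on $\sigma,P_v,\eta$.

We shall use the following bound. If $|\tilde B|^2\le k$ and the Gram matrix of the tensors $V_i$ has norm at most $M$, then
\begin{equation}\label{eq:gram}
\sum_i|\langle\tilde B,p_i\otimes V_i\rangle|\le\Big(kM\sum_i|p_i|^2\Big)^{1/2}.
\end{equation}
Indeed, $|\sum_i\pm p_i\otimes V_i|^2\le M\sum_i|p_i|^2$ for every choice of signs. Also, by Schur's inequality, tensoring each member of a family with a vector of norm at most one does not increase its Gram norm.

\paragraph{Spectral truncation}
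Put $U_i=u_i^{\otimes(\ell-2)}$. Slice $B$ along its last index into $d\times d^{\ell-2}$ matrices $B_1,\dots,B_d$. Let $H=4\Gamma^2/\theta^2$. Let $\Pi_1$ and $\Pi_2$ project onto the eigenspaces of $\sum_jB_jB_j^\top$ and $\sum_jB_j^\top B_j$, respectively, with eigenvalues at most $H$. Both complements have dimension at most $k/H$. By (T2),
\[
\sum_i|(I-\Pi_1)u_i|^2\le\Gamma k/H,\qquad \sum_i|(I-\Pi_2)U_i|^2\le\Gamma k/H .
\]
Let $B'$ have slices $B'_j=\Pi_1B_j\Pi_2$. Write $B'(x)=\sum_jx_jB'_j$ and $M_i=B'(u_i)$. Two applications of \eqref{eq:gram} give
\[
\sum_i|u_i^\top M_iU_i|\ge4\theta k-2\Gamma k/\sqrt H=3\theta k .
\]
Both $\sum_jB'_jB_j'^\top$ and $\sum_jB_j'^\top B'_j$ have norm at most $H$.

\paragraph{Many neurons lie near leading singular spaces}
Let $p_i$ be the projection of $u_i$ onto the span of the left singular vectors of $M_i$ with singular values above $\theta$. Then $|(u_i-p_i)^\top M_iU_i|\le\theta$, so
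\[
\sum_i|\langle B',p_i\otimes u_i^{\otimes(\ell-1)}\rangle|\ge2\theta k .
\]
If $\ell\ge4$, apply \eqref{eq:gram} with (T3). If $\ell=3$, first replace $u_i^{\otimes2}$ by $N_i$, which changes each term by at most $\sqrt{H/d}$, and use (T4). In both cases, $\sum_i|p_i|^2\ge\theta^2k/2$. So $|p_i|\ge\theta/2$ for at least $\theta^2k/4$ indices.

By (T2), $\sum_i|M_i|^2\le\Gamma k$. At least $\theta^2k/8$ of these indices therefore also satisfy $|M_i|^2\le8\Gamma/\theta^2$. Call them good.

\paragraph{Random contraction}
Fix an integer $r$ with $8\Gamma/(\theta^2r)\le(\theta^2/12)^2$. The decoder draws $x\sim\cN(0,I_d)$ and computes the top $r$ left singular vectors of $B'(x)$. It lists a $1/2$-net of the unit sphere of their span. Let $\Pi$ project onto that span.

Fix a good index $i$ and write $x=tu_i+x^\perp$. The matrix Gaussian series inequality \cite[Theorem~4.1.1]{tropp} and Jensen's inequality give
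\[
\E\|B'(x^\perp)\|_\op\le\E\|B'(x)\|_\op\le\sqrt{2H\ln(d+d^{\ell-2})}.
\]
The variable $t$ is standard Gaussian and independent of $x^\perp$. Thus, with probability at least $1/\poly(d)$,
\[
\|B'(x)/t-M_i\|_\op\le\theta^2/12 .
\]
The $(r+1)$th singular value of $M_i$ is at most $\theta^2/12$. On this event Weyl's inequality gives $\|(I-\Pi)M_i\|_\op\le\theta^2/4$.

We can write $p_i=M_iz$ with $|z|\le|p_i|/\theta$. Hence $|(I-\Pi)p_i|\le\theta|p_i|/4\le|p_i|^2/2$. Since $u_i\cdot p_i=|p_i|^2$, we get $\Pi u_i\cdot p_i\ge|p_i|^2/2$, and so $|\Pi u_i|\ge\theta/4$. The net then contains a vector with overlap at least $\theta/8$ with $u_i$.

Polynomially many repetitions find all good indices with probability $1-o(1)$. This proves the proposition with $q_0=\theta^2/8$. \qed

\section{Reduction from single-index models}\label{app:sim}

We prove Theorem~\ref{thm:sources}(a). Suppose that a polynomial-time algorithm solves $\SN_h(K,\alpha)$ with quality $q$. The source model will have no Hermite components of degrees three or four. We create them by slightly dilating its inputs.

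\paragraph{The source model}
Put
\[
\psi_1=\frac{\mu_3}{5!}\He_5+\frac{\mu_4}{6!}\He_6,\qquad \psi_2(s)=h(s)-s\psi_1'(s).
\]
Since $s\He_\ell'=\ell\He_\ell+\ell(\ell-1)\He_{\ell-2}$, both functions are orthogonal to all polynomials of degree at most four.

For each integer $t\ge1$, let
\[
\psi_{j,t}(s)=\psi_j(s)\one\{|s|\le t\}-\pi_{j,t}(s)\one\{|s|\le1\},
\]
where $\pi_{j,t}$ is the unique polynomial of degree at most four that restores this orthogonality. Its coefficients are linear in the moments of $\psi_j\one\{|s|>t\}$, so they are $O(e^{-ct^2})$. Thus $\|(\psi_{j,t}-\psi_j)(\varrho G)\|_4\le Ce^{-ct^2}$, uniformly for $\varrho\in[1/2,2]$. Choose $B_t=Ct^C$ with $|\psi_{j,t}|\le B_t/2$.

The label of the source model is a triple $(j,t,\varsigma)$. The index $j$ is uniform in $\{1,2\}$, and $t$ has probability $1/(t(t+1))$. These are independent of each other and of $x$. The sign $\varsigma\in\{\pm1\}$ has conditional mean $\psi_{j,t}(u\cdot x)/B_t$. This model does not depend on the dimension, and it satisfies the assumptions of Conjecture~\ref{conj:sim}.

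\paragraph{Dilating the inputs}
Work in dimension $m=\lceil d^{9/10}\rceil$. Keep only the samples with $t=\lceil\ln d\rceil$, and put $\delta=1/(t\sqrt m)$.

For $\varrho=1\pm\delta$, the density ratio of $\cN(0,\varrho^2I_m)$ to $\cN(0,I_m)$ is bounded by a constant on the set $\{||x|^2-m|\le t\sqrt m\}$. The complement has superpolynomially small probability under both laws. Rejection sampling based on $x$ alone therefore gives inputs of variance $\varrho^2$, at a constant acceptance rate and with negligible error. After division by $\varrho$, the input is standard Gaussian and the sign has conditional mean $\psi_{j,t}(\varrho s)/B_t$, where $s=u\cdot x$.

Mix three such streams, with weights proportional to $1,\frac1{2\delta},\frac1{2\delta}$. They have $(j,\varrho)=(2,1)$, $(1,1+\delta)$ and $(1,1-\delta)$, and the sign is flipped in the third. This gives Gaussian inputs with $\E[\varsigma\mid x]=\tilde h(s)/B$, where $B=B_t(1+1/\delta)$ and
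\[
\tilde h(s)=\psi_{2,t}(s)+\frac{\psi_{1,t}((1+\delta)s)-\psi_{1,t}((1-\delta)s)}{2\delta}.
\]
As $\psi_1$ is a polynomial, $\|\tilde h-h\|_4\le C\delta^2+Ce^{-ct^2}/\delta=O(\lambda)$.

\paragraph{Producing the labels}
Write $\bar y=y\one\{|y|\le t\}$. Draw $y$ with density $1+\lambda B\varsigma\bar y$ relative to $\cN(0,1)$. This is a valid density, at least $1/2$, because $\lambda Bt=d^{-1/20+o(1)}$. Up to the negligible error above, $(x,y)$ has density $1+\lambda\bar y\tilde h(s)$ relative to the standard Gaussian law. It is therefore a tilt with score $yh(s)$. By Lemma~\ref{lem:tilt}(b), so is a genuine one-neuron sample.

Generate $n$ such pairs. Pad the inputs with $d-m$ Gaussian coordinates, and apply a common uniformly random rotation. By Lemma~\ref{lem:tilt}(a), the assumed algorithm succeeds with probability bounded below, for every fixed $u$. Undo the rotation, project the listed vectors onto $\R^m$ and normalise them. A successful vector still has overlap at least $q$.

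Repeating $\lceil\ln d\rceil$ times on fresh samples gives success with probability $1-o(1)$. With high probability, the number of source samples used is $d^2(\ln d)^{O(1)}=o(m^{9/4})$.

It remains to select one vector. Since $h\ne0$, there are fixed $j_0,t_0,r$ with $\E[\psi_{j_0,t_0}(G)\He_r(G)]\ne0$. For a unit vector $e$, the statistic $\one\{j=j_0,t=t_0\}\,\varsigma\,\He_r(e\cdot x)$ has mean $c'(e\cdot u)^r$, with $c'\ne0$, and all its moments are bounded. Its average over $m$ fresh samples is accurate to $o(1)$ simultaneously on a list of polynomial size, by Markov's inequality for a high moment. The candidate with the largest absolute average has $|e\cdot u|\ge q/2$. This contradicts Conjecture~\ref{conj:sim}. \qed

\section{Reduction from tensor PCA}\label{app:pca}

We prove Theorem~\ref{thm:sources}(b). Here $h=\mu_3\He_3/6$, and by negating labels we may assume $\mu_3>0$. Suppose that $\SN_h(K,\alpha)$, with $\alpha\ge\alpha_0$, is solved with quality $q$ in time $T$. Constants below depend only on $\mu_3,K,q,\alpha_0$.

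Using the tensor to generate the labels directly would add noise of variance of order $d^3/\Lambda^2$ to $h(u\cdot x)$, which is too much at $\Lambda^2=O(d)$. We instead draw the labels first and use the tensor to move the inputs.

\paragraph{One trial}
Fix $t\ge1$. Draw independent $y_\mu\sim\cN(0,1)$ and $a_\mu,b_\mu,\xi_\mu\sim\cN(0,I_d)$. Put $\bar y_\mu=y_\mu\one\{|y_\mu|\le t\}$, and let $\Phi$ be the $n\times d^2$ matrix with rows $\bar y_\mu\,a_\mu\otimes b_\mu$.

We use the following consequence of \cite[Theorem~1]{alpt}. Let $X_1,\dots,X_M$ be independent isotropic vectors in $\R^p$, with $M\ge p$ and uniformly subexponential unit marginals. Suppose that $\max_i|X_i|\le C\sqrt p$ with probability at least $1-e^{-\sqrt p}$. Then $\|\sum_iX_iX_i^\top\|_\op\le C'M$ with probability at least $1-2e^{-c\sqrt p}$.

The vectors $a_\mu\otimes b_\mu$ satisfy these assumptions with $p=d^2$ and $M=\max(n,d^2)$, since their marginals are Gaussian chaoses of order two. Thus, with probability $1-o(1)$,
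\[
\|\Phi\|_\op\le N:=C_0\,t\,(\sqrt n+d).
\]
The trial aborts otherwise. View $Y=\Lambda_1u^{\otimes3}+Z$ as a $d^2\times d$ matrix, where $\Lambda_1=4N\lambda\mu_3/3$. Then $\Lambda_1^2\le Ct^2d$. With a fresh $n\times d$ standard Gaussian matrix $Z'$, set
\[
\Xi=\frac{\Phi Y}N+\Big(I_n-\frac{\Phi\Phi^\top}{N^2}\Big)^{1/2}Z',\qquad
x_\mu=\frac{a_\mu+b_\mu+\Xi_\mu+\xi_\mu}2 .
\]
Given $u$ and all $(a_\mu,b_\mu,y_\mu)$, the rows $\Xi_\mu$ are independent Gaussian vectors with identity covariance and means
\[
\frac{\Lambda_1}N\,\bar y_\mu(u\cdot a_\mu)(u\cdot b_\mu)\,u .
\]
The trial runs the assumed algorithm on $(x_\mu,y_\mu)$ after a uniformly random rotation of the inputs, and rotates the list back.

\paragraph{Analysis}
Fix $u$. Under $Q$, shift $\xi_\mu$ by $(\Lambda_1/N)(y_\mu-\bar y_\mu)(u\cdot a_\mu)(u\cdot b_\mu)u$. The expected divergence is at most
\[
Cn\lambda^2\,\E[G^2\one\{|G|>t\}]\le Cd\,e^{-t^2/4}.
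\]
Under $Q$, up to total variation $o(1)$, the pairs are independent, their inputs are standard Gaussian orthogonally to $u$, and
\[
s=u\cdot x=\frac{G_1}2+\frac{G_2}2+\frac1{\sqrt2}\Big(G_3+\frac{\Lambda_1}{\sqrt2N}\,yG_1G_2\Big).
\]
Here $G_1,G_2,G_3,y$ are independent standard Gaussians. Without the shift, $\E[G_1G_2G_3\mid s]=\He_3(s)/(4\sqrt2)$. By Lemma~\ref{lem:tilt}(b), each pair is a tilt with score
\[
\frac{\Lambda_1}{8N\lambda}\,y\,\He_3(s)=y\,h(s).
\]
This is the score of a genuine sample. Since $n\lambda^4\le2K^2/\alpha_0$, Lemma~\ref{lem:tilt}(a) shows that the trial succeeds under $Q$ with probability at least a constant $p>0$, independent of $t$. By Lemma~\ref{lem:guess}, repeating the trial gives a list with overlap $q$, with probability at least $p/8$, in time
\begin{equation}\label{eq:time}
T\exp\big(Cd\,e^{-t^2/4}\big)\poly(d).
\end{equation}

\paragraph{From a list to a test}
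Mixing $Y$ orthogonally with fresh Gaussian tensors splits it into independent copies whose squared signal strengths add up to $\Lambda^2$. Make $J$ copies of strength $\Lambda_1$, and one copy $Y_0$ of strength $\Lambda_0$. Any excess signal is discarded. Run the procedure above on the first $J$ copies.

A net argument gives $\sup_{|e|=1}|\langle Z,e^{\otimes3}\rangle|\le C_1\sqrt d$ with probability $1-o(1)$. Take $\Lambda_0=3C_1\sqrt d/q^3$. Declare a spike if some listed $e$ has $\langle Y_0,e^{\otimes3}\rangle>C_1\sqrt d$. This test has error at most $(1-p/8)^J+o(1)$.

With $t=J=\lceil\ln d\rceil$, the overhead in \eqref{eq:time} is polynomial, the error is $o(1)$, and $\Lambda^2=O(d\ln^3d)$. So Conjecture~\ref{conj:pca}(i) implies $(\mathrm P_h)$.

For $(\mathrm E_h)$, fix $J$ so that the error is below $1/10$. The test then works at $\Lambda^2=Sd$ with $S=C_2t^2$. Choose a constant $t$ so large that Conjecture~\ref{conj:pca}(ii) applies to $S$ and $Ce^{-t^2/4}\le S^{-A}/3$. If $T\le e^{cd}$ with $c=S^{-A}/3$, then \eqref{eq:time} contradicts that conjecture. \qed

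\section{An exponential-time learner}\label{app:upper}

We prove Theorem~\ref{thm:upper}. The student knows $\bar f(x)=k^{-1/2}(\sum_iv_i)\Psi_\sigma(0,|x|^2/d)$, which is the mean of $f(x)$ over the inner weights. Put $F=f-\bar f$. Let $|\cdot|_*$ be the tensor nuclear norm, whose unit ball is the convex hull of the signed products of unit vectors.

Given $x$ and the read-outs, $F(x)$ is a sum of independent centred terms. Also $\sum_\ell\ell\,c_\ell(r)^2=r^2\E\sigma'(rG)^2$. It follows that
\[
\E\|F\|_4^4\le C,\qquad \E\sum_\ell\ell\,|F_\ell|^2\le C,\qquad \E\sup_\ell|F_\ell|_*\le C\sqrt k,
\]
with $C$ independent of $\gamma$. With probability at least $1-\eta/2$, these three quantities are at most $M$, $M$ and $M\sqrt k$, where $M=6C/\eta$. Work on this event, and fix $D\ge2M/\eta$.

Clip $y-\bar f(x)$ to $[-R,R]$. Call the result $\tilde y$, and put $\phi(x)=\E[\tilde y\mid x]$. Clipping is $1$-Lipschitz and moves a number $a$ by at most $a^2/R$. Hence
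\[
\|\phi-F\|\le\tau':=\tau+C_{M,\Delta}/R .
\]

Take a $1/(2D)$-net of the unit sphere, of size $e^{O(d)}$. For $\ell\le D$, let $\mathcal A_\ell$ consist of the signed $\ell$-fold products of net vectors. The maximum of a multilinear form over $\mathcal A_\ell$ is at least half its maximum over all products of unit vectors. By duality,
\[
F_\ell\in2M\sqrt k\,\operatorname{conv}(\mathcal A_\ell).
\]

For $a\in\mathcal A_\ell$, the variable $\tilde y\langle\mathcal H_\ell(x),a\rangle$ has mean $\langle\phi_\ell,a\rangle$ and variance at most $R^2$. The median-of-means estimator has error at most $CR\sqrt{\ln(1/\delta)/n}$ with probability $1-\delta$ \cite{lm}. A union bound gives estimates $\hat m_a$ such that, with probability $1-o(1)$,
\[
|\hat m_a-\langle\phi_\ell,a\rangle|\le\nu:=C_DR\sqrt{d/n}
\qquad\text{for all }\ell\le D,\ a\in\mathcal A_\ell .
\]

For each $\ell\le D$, find $A_\ell\in2M\sqrt k\,\operatorname{conv}(\mathcal A_\ell)$ and $E_\ell$ with $|E_\ell|\le\tau'$ such that
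\[
|\langle A_\ell+E_\ell,a\rangle-\hat m_a|\le\nu\qquad\text{for all }a\in\mathcal A_\ell.
\]
This convex program has size $e^{O(d)}$, and $(F_\ell,\phi_\ell-F_\ell)$ is feasible. The difference $X=A_\ell+E_\ell-\phi_\ell$ satisfies
\[
|X|^2=\langle X,A_\ell-F_\ell\rangle+\langle X,E_\ell-(\phi_\ell-F_\ell)\rangle
\le8M\nu\sqrt k+2\tau'|X| .
\]
Therefore $|X|^2\le16M\nu\sqrt k+4\tau'^2$.

Output $\hat f=\bar f+\sum_{\ell\le D}\langle A_\ell+E_\ell,\mathcal H_\ell\rangle$. Then
\[
\|\hat f-f\|^2\le\frac MD+2\tau'^2+2(D+1)\big(16M\nu\sqrt k+4\tau'^2\big).
\]
The first term is at most $\eta/2$. Choose $\tau$ small and $R$ large, so that the terms in $\tau'$ total at most $\eta/4$. Finally $\nu\sqrt k\to C_DR\sqrt{\gamma/\alpha}$, so the remaining term is at most $\eta/4$ when $\alpha/\gamma\ge\kappa_0$ and $\kappa_0$ is large enough. \qed

\end{document}
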